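# Nash and minmax from one distributed learning strategy: long-run disturbance rejection in graphical games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graphical games for leader–follower synchronization, Nash strategies are generally not distributed, while minmax strategies are distributed but not Nash. This paper reconciles the two for long-run average costs. The followers are reachable discrete-time linear systems with a common state matrix of spectral radius at most one, possibly different input matrices, and compatible (for example, proportional) state weights. The directed graph is rooted at the leader, and the disturbances are bounded and unmeasured. We construct a learning strategy that uses only an agent's own neighborhood error, model and weights, and a common clock. Each learner secures its minmax attenuation level, whether the other agents learn or apply arbitrary bounded inputs. The learners have finite power gain, and their signals grow at most subpolynomially. With the other agents' input sequences held fixed, no learner can improve by using a stabilizing local linear controller of any order. The mean-square distance from the full-information open-loop Nash equilibrium is at most a constant times the absolutely continuous spectral power of the external forcing. It is therefore zero for unknown almost periodic forcing. With sparse randomized experiments, these guarantees hold almost surely without a model.

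## 1 Introduction

Graphical games describe multi-agent systems (MAS) in which each agent follows its neighbors and minimizes its own cost. They were introduced for synchronization in continuous time [2] and in discrete time [3], and were extended to disturbance rejection in [4]. The goal is a strategy that uses local measurements, needs no model, rejects disturbances, and leaves no agent with a reason to deviate.

These requirements conflict. A best response depends on the future inputs of the neighbors, and hence on agents that cannot be observed. One remedy modifies the costs so that a distributed equilibrium exists [5]. Another approximates the equilibrium using information from a large neighborhood, as in the sparse network games of [6]. A third replaces Nash strategies by minmax strategies, which treat the neighbors as adversaries [7].

Wang, Guay, Wang and Zhang [1] develop the Nash and minmax formulations side by side for discrete-time MAS with disturbances, and give a learning scheme for each. Their Nash scheme uses the neighbors' inputs and presupposes a solution of coupled Hamilton–Jacobi–Isaacs equations. Their minmax strategy is distributed and, as they point out, not Nash. Its stability argument follows the trajectory on which the neighbors play their worst-case inputs, which is not the trajectory obtained when all agents use their own strategies. Their online analysis assumes bounded regressors. Network stability is a real difficulty here: for higher-order agents, fixed consensus gains can lose stability as the network grows [8]. The graph-independent protocols of [9] avoid this by exchanging additional variables.

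Online control offers another approach. A single agent can compete with the best linear controller in hindsight under bounded adversarial disturbances [10], and Foster and Simchowitz [11] reduce the quadratic case to prediction with delayed feedback. Ghai et al. [12] treat teams whose members observe each other's inputs. The closest work is that of Barakat et al. [13], whose selfish agents observe the full state. Their regret bounds assume either that the other agents' inputs are bounded, or that the agents observe aggregate inputs and have a jointly stabilizing controller. Their equilibrium result concerns common costs. Uncoupled learning in stochastic linear-quadratic games is studied in [14]. In a graphical game, by contrast, each agent observes a different error, no jointly stabilizing controller is given, and the neighbors' inputs must be proved to stay under control.

This paper gives one distributed strategy for both games of [1]. We assume a leader-rooted graph, reachable agents whose common state matrix has spectral radius at most one, compatible state weights, bounded disturbances and a common clock. Costs are long-run averages. As in Definition 1 of [1], deviations are evaluated with the other agents' input sequences fixed. Theorem 2 proves the following.

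- The learners have finite power gain on every such graph, without communication or knowledge of the graph.
- Each learner secures its minmax attenuation level without knowing how its neighbors or the disturbances enter its dynamics.
- No stabilizing local linear controller is a profitable deviation.
- If the external forcing has singular spectrum, play converges in time-averaged mean square to the full-information open-loop Nash equilibrium.

Theorem 3 removes the remaining need for the agent's own model.

The proof has two main ingredients. The first is a locally computed baseline controller that stabilizes the network and makes the residual game strongly monotone. The second is a learning rule that competes with clipped versions of its own action. This gives an inequality of Gehring type [15], which shows that the cap used to keep learning safe has a vanishing cost.

***Notations:*** The Euclidean and induced matrix norms are $|\cdot|$, the spectral radius is $\rho(\cdot)$, and $|a|_S^2=a^*Sa$. For a sequence $a$, the $\ell_2$ and $\ell_\infty$ norms are $\|a\|$ and $\|a\|_\infty$, and
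$$\|a\|_T^2=\sum_{0\le k<T}|a_k|^2,\qquad \operatorname{Pow}(a)=\limsup_{T\to\infty}T^{-1}\|a\|_T^2 .$$
The forward shift is $z$. For a filter $H=\sum_jH_jz^{-j}$, let $\|H\|_1=\sum_j|H_j|$. The positive constants $c,C$ may change from line to line.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory

There are $N$ followers. Follower $i$ gives weight $a_{ij}\ge0$ to follower $j\ne i$ and weight $g_i\ge0$ to the leader. Let $N_i=\{j:a_{ij}>0\}$ and $\mathcal A=[a_{ij}]$, with $a_{ii}=0$.

**Assumption 1.** From every follower, a chain of neighbors leads to a follower with $g_i>0$.

Each follower knows its own total weight. After a local rescaling, which is absorbed in its state weight, we may therefore take $\sum_ja_{ij}+g_i=1$. Assumption 1 then gives $\rho(\mathcal A)<1$.

### 2.2 Problem formulation

The leader and the followers obey
$$x_{0,k+1}=Ax_{0,k},\qquad x_{i,k+1}=Ax_{i,k}+B_iu_{i,k}+E_iw_{i,k},$$
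where $x_{i,k}\in\mathbb R^n$ and $u_{i,k}\in\mathbb R^p$. Follower $i$ measures only
$$\delta_{i,k}=\sum_ja_{ij}(x_{j,k}-x_{i,k})+g_i(x_{0,k}-x_{i,k}).$$

Let $\mathcal I$ be a nonempty set of followers, called *learners*. For $i\in\mathcal I$,
$$\delta_{i,k+1}=A\delta_{i,k}-B_iu_{i,k}+v_{i,k},\qquad v_{i,k}=\sum_{j\in\mathcal I}a_{ij}B_ju_{j,k}+e_{i,k},\tag{1}$$
where
$$e_i=\sum_{j\notin\mathcal I}a_{ij}B_ju_j+\sum_ja_{ij}E_jw_j-E_iw_i .$$
We call $v_i$ the *interference* and $e_i$ the *external forcing*. With $Q_i,R_i>0$, the cost of agent $i$ up to time $T$ is
$$J_i^T=\sum_{k<T}\big(|\delta_{i,k}|_{Q_i}^2+|u_{i,k}|_{R_i}^2\big).$$

**Assumption 2.** Every pair $(A,B_i)$ is reachable, and $\rho(A)\le1$.

Jordan blocks on the unit circle are allowed, so integrator chains of any order are included.

**Assumption 3.** There are $\pi_i>0$ such that $\operatorname{diag}(\pi_iQ_i)\,((I-\mathcal A)\otimes I_n)$ has positive definite symmetric part.

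**Remark 1.** This is a form of Rosen's diagonal strict convexity [16]. No agent needs to know the $\pi_i$. The condition holds on every graph satisfying Assumption 1 if the $Q_i$ are positive multiples of one matrix. Indeed, $I-\mathcal A$ is a nonsingular M-matrix and is therefore diagonally stable [17]. The condition also holds for arbitrary $Q_i$ on acyclic graphs: make $\mathcal A$ strictly lower triangular and take $\pi_i=\varepsilon^i$ with $\varepsilon$ small. It places no restriction on $B_i$, $E_i$ or $R_i$.

Assumption 3 and the inequality $\rho(\mathcal A)<1$ pass to principal submatrices. From now on, $\mathcal A$ and all stacked vectors are restricted to $\mathcal I$.

#### 2.2.1 Cooperative graphical game

The cooperative cost in [1] is $J_i^T$ plus terms in the neighbors' inputs and the disturbances. These terms cancel in the following comparison.

**Definition 1.** Fix a trajectory. A *deviation* of agent $i$ is an input sequence $u_i'$. Its error $\delta_i'$ solves the first equation of (1) with the same initial value and the same $v_i$. The deviation is *admissible* if $|\delta'_{i,k}|=o(\sqrt k)$. It is *local linear* if it is generated from $\delta_i'$ by a finite-dimensional linear time-invariant controller that internally stabilizes that equation. Its *advantage* is
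$$\operatorname{Adv}_i(u_i')=\limsup_{T\to\infty}T^{-1}\big(J_i^T(u_i)-J_i^T(u_i')\big).$$

An admissible deviation may use the states of all agents and the entire future of the disturbances.

#### 2.2.2 Non-cooperative graphical game

For weights $R_{ij},W_{ij}>0$, the effort of the adversaries of agent $i$ is
$$I_i^T=\sum_{k<T}\Big(\sum_{j\in N_i}|u_{j,k}|^2_{R_{ij}}+\sum_{j\in N_i\cup\{i\}}|w_{j,k}|_{W_{ij}}^2\Big).$$

**Definition 2.** The *minmax attenuation level* $\beta_i^\star$ is the infimum of the numbers $\beta>0$ for which some stabilizing local linear controller guarantees $J_i^\infty\le\beta^2I_i^\infty$, from zero initial state, for all square-summable adversarial inputs.

A minmax gain designed as in [1], with all models known, cannot guarantee a smaller level.

## 3 Solution for graphical game using prediction

Assumptions 1–3 hold throughout this section. Constants depend only on the agent matrices, the weights and the graph.

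### 3.1 Best response as a prediction problem

Omit the index $i$. Let $P$ be the stabilizing solution of the Riccati equation
$$P=Q+A^\top PA-K^\top SK,\qquad S=R+B^\top PB,\qquad K=S^{-1}B^\top PA .$$
Then $F=A-BK$ is Schur stable. Define
$$Y_j=S^{-1}B^\top(F^\top)^jP,\qquad Y^\circ(z)=\sum_{j\ge0}Y_jz^j,\qquad \nu=u-K\delta,\qquad \zeta=\nu-Y^\circ v .$$
The signal $Y^\circ v$ depends on present and future interference. The next lemma shows that it is the best choice of $\nu$, so that $\zeta$ is the *best-response residual*. Part 1) is the classical tracking identity that underlies [11].

**Lemma 1.** *The following identities hold.*

**1)** *Let $v$ grow at most polynomially. Put $\lambda_k=\sum_{j\ge0}(F^\top)^{j+1}Pv_{k+j}$ and $V_k(\delta)=|\delta|_P^2+2\delta^\top\lambda_k$. For every deviation,*
$$J^T(u)-J^T(u')=\sum_{k<T}\big(|\zeta_k|_S^2-|\zeta_k'|_S^2\big)+V_T(\delta_T')-V_T(\delta_T).\tag{2}$$

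**2)** *Let $|z|=1$. If complex vectors satisfy $(zI-A)\delta=-Bu+v$ and $(zI-A)x=Bu$, then*
$$(u+Kx)^*S\big(u-K\delta-Y^\circ(z)v\big)=u^*Ru-x^*Q\delta .\tag{3}$$

*Proof.* The Riccati equation gives, for arbitrary vectors,
$$\tilde\delta^*Q\delta+\tilde u^*Ru+(A\tilde\delta-B\tilde u)^*P(A\delta-Bu)-\tilde\delta^*P\delta=(\tilde u-K\tilde\delta)^*S(u-K\delta).\tag{4}$$

**1)** Put $\mu_k=Pv_k+\lambda_{k+1}$. Then $\lambda_k=F^\top\mu_k$ and $S(Y^\circ v)_k=B^\top\mu_k$. Since $\delta_{k+1}=F\delta_k-B\nu_k+v_k$, identity (4) shows that
$$|\delta_k|_Q^2+|u_k|_R^2+V_{k+1}(\delta_{k+1})-V_k(\delta_k)-|\zeta_k|_S^2$$
depends only on $v$. Sum over $k$ for both inputs and subtract.

**2)** In (4) take $(\tilde\delta,\tilde u)=(-x,u)$. The two terms containing $P$ add up to $(zx)^*Pv$. From $(zI-F)x=B(u+Kx)$ we obtain
$$(zx)^*Pv=(u+Kx)^*B^\top(I-zF^\top)^{-1}Pv=(u+Kx)^*SY^\circ(z)v .$$
This gives (3). ∎

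### 3.2 A baseline that makes the game strongly monotone

Let $\chi(z)=\det(zI-A)$, and let $\operatorname{rem}$ denote the remainder on division by $\chi$. Define the strictly causal filter
$$Y^\chi(z)=z^{-n}\sum_{j\ge0}Y_j\operatorname{rem}(z^{n+j}).$$
The roots of $\chi$ lie in the closed unit disk. Hence the coefficients of the quotients and remainders grow at most polynomially in $j$, while $Y_j$ decays exponentially. The series converges, and
$$|Y^\circ(z)-Y^\chi(z)|\le C|\chi(z)|\qquad(|z|=1).\tag{5}$$

For an integer $M\ge1$, put $\rho_l=1-2^{-l}$ and
$$t_M(z)=1-\frac1M\sum_{l=1}^M\frac{\chi(z)}{\det(zI-\rho_lA)},\qquad
Y^M(z)=t_M(z)Y^\chi(z)-\frac KM\sum_{l=1}^M\frac{\operatorname{adj}(zI-A)}{\det(zI-\rho_lA)}.\tag{6}$$
The filter $Y^M$ is real, stable and strictly causal, and agent $i$ can compute $Y_i^M$ from its own data. The control $u=K\delta+Y^Mv$ is a best response at the unit-circle eigenvalues of $A$, and it is small away from them. Averaging over $M$ scales makes the transition between these regimes almost free of phase.

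**Lemma 2.** *For every $M$ and every $|z|=1$, there is $\tau\in[0,1]$ such that $|t_M(z)-\tau|\le C/M$ and $\tau|\chi(z)|\le C/M$.*

*Proof.* Let $\Delta$ be the distance from $z$ to the spectrum of $A$, and let $h_l=\chi(z)/\det(zI-\rho_lA)$. For an eigenvalue $\lambda$, the corresponding factor of $h_l$ is
$$\frac{z-\lambda}{z-\rho_l\lambda}=1-\frac{2^{-l}\lambda}{z-\rho_l\lambda}.$$
Since $|z-\rho_l\lambda|\ge2^{-l}$, this factor has modulus at most $2$. In particular, $|z-\rho_l\lambda|\ge\Delta/2$. Consequently,
$$|h_l|\le C2^l\Delta\ \text{ if }2^{-l}\ge\Delta,\qquad |h_l-1|\le C2^{-l}/\Delta\ \text{ if }2^{-l}<\Delta .$$
Take $\tau=M^{-1}\#\{1\le l\le M:2^{-l}\ge\Delta\}$. Summing the two geometric series proves the first bound. The second follows from $\tau\Delta\le M^{-1}\sum_l2^{-l}$ and $|\chi(z)|\le2^{n-1}\Delta$. ∎

Call a family of causal filters indexed by $M$ *moderate* if $|H_j|\le2^{CM}\exp(-2^{-CM}j)$ for some $C$. Sums and products of moderate families are moderate, and so is $Y^M$ by (6). Write $S_\pi=\operatorname{diag}(\pi_iS_i)$.

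**Theorem 1.** *Let Assumptions 1–3 hold, and apply the controls*
$$u_i=K_i\delta_i+Y_i^Mv_i+m_i\tag{7}$$
*to the network (1). There is $M_0$ such that the following statements hold for all $M\ge M_0$.*

**1)** *The maps from $(m,e)$ to $(\delta,u,v)$ are stable and moderate. The map from $m$ has $\ell_1$ norm at most $CM$.*

**2)** *The residual is $\zeta=\mathcal Hm+\mathcal Ge$, where $\mathcal H,\mathcal G$ are two-sided rational filters with $\|\mathcal H\|_1\le CM$ and $\|\mathcal G\|_1\le2^{CM}$. For every complex vector $m$,*
$$\operatorname{Re}\,m^*S_\pi\mathcal H(z)m\ge c|m|^2\qquad(|z|=1).\tag{8}$$

*Proof.* The proof has three steps.

*Step 1: an inequality at each frequency.* Replace $\mathcal A$ by $\theta\mathcal A$, where $0\le\theta\le1$. Consider the complex amplitudes of a solution of (1) and (7) that is proportional to $z^k$, with $|z|=1$ and $e=0$. Put
$$x=-((I-\theta\mathcal A)^{-1}\otimes I)\delta,\qquad y=\theta(\mathcal A\otimes I)x,\qquad \sigma=|(x,u)| .$$
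Then $\delta_i=y_i-x_i$, $(zI-A)x_i=B_iu_i$ and $v_i=(zI-A)y_i$. Since $\nu_i+K_iy_i=u_i+K_ix_i$, definition (6) gives
$$m_i=t_M(\nu_i-Y_i^\chi v_i)+(1-t_M)(u_i+K_ix_i).\tag{9}$$
This remains valid when $z$ is an eigenvalue of $A$. All of $\delta,v,\nu,\zeta,m$ have norm at most $C\sigma$, uniformly in $z$, $\theta$ and $M$.

Define
$$\Phi_0=\sum_i\pi_i(u_i+K_ix_i)^*S_i\zeta_i,\qquad \Phi_1=\sum_i\pi_i(\nu_i-Y_i^\chi v_i)^*S_i\zeta_i .$$
By (3),
$$\Phi_0=x^*\operatorname{diag}(\pi_iQ_i)((I-\theta\mathcal A)\otimes I)x+\sum_i\pi_i|u_i|_{R_i}^2 .$$
The matrix in this expression is a convex combination of $\operatorname{diag}(\pi_iQ_i)$ and the matrix in Assumption 3. Thus $\operatorname{Re}\Phi_0\ge c\sigma^2$, which also forces $|\zeta|\ge c\sigma$. By (5),
$$\operatorname{Re}\Phi_1\ge|\zeta|_{S_\pi}^2-C|\chi(z)|\sigma^2\ge\big(c-C|\chi(z)|\big)\sigma^2 .$$
The scalar $t_M$ is the same for all agents, so (9) gives $m^*S_\pi\zeta=\bar t_M\Phi_1+(1-\bar t_M)\Phi_0$. By Lemma 2, for sufficiently large $M_0$ and all $M\ge M_0$,
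$$\operatorname{Re}\,m^*S_\pi\zeta\ge\tau\operatorname{Re}\Phi_1+(1-\tau)\operatorname{Re}\Phi_0-\frac CM\sigma^2\ge c\sigma^2 .\tag{10}$$
In particular, $c|m|\le\sigma\le C|m|$.

*Step 2: stability.* Each agent obeys $\delta_i=(zI-F_i)^{-1}(v_i-B_i\nu_i)$. Its map from $v_i$ to $u_i$ is therefore strictly causal and moderate. Let $\Lambda$ be the resulting map from $v$ to $(\sum_ja_{ij}B_ju_j)_i$.

A null vector $v$ of $I-\theta\Lambda(z)$, with $|z|=1$, yields a solution as in Step 1 with $m=0$. Then $\sigma=0$, and hence $v=0$. Thus $\det(I-\theta\Lambda)$ has no zero on the unit circle for any $\theta\in[0,1]$. It is analytic on $|z|\ge1$, including infinity, and it equals $1$ when $\theta=0$. The argument principle shows that $(I-\Lambda)^{-1}$ is stable.

*Step 3: norms.* The transfer matrix from $m$ to $(\delta,u,v)$ is stable and has McMillan degree at most $CM$. By Step 1 it is bounded by $C$ on the circle. A stable proper scalar transfer function $H$ of degree $d$ satisfies $\|H\|_1\le(2d+1)\max_{|z|=1}|H(z)|$ [18]. Applying this entrywise gives the bound $CM$.

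Let $(\delta^0,u^0,v^0)$ be the response to $e$ with index $M_0$ and $m=0$. It is also the response with index $M$ to $e$ and $m=(Y^{M_0}-Y^M)v^0$. Subtracting the response to this $m$ shows that the map from $e$ has $\ell_1$ norm at most $2^{CM}$. In particular, $\|(I-\Lambda)^{-1}\|_1\le2^{CM}$.

Let $\Lambda^{(\kappa)}$ have coefficients $\exp(\kappa j)\Lambda_j$. Since $\Lambda$ is moderate, taking $\kappa=2^{-C'M}$ with $C'$ large gives
$$\|\Lambda^{(\kappa)}-\Lambda\|_1\,\|(I-\Lambda)^{-1}\|_1\le\tfrac12 .$$
A Neumann series bounds $\|(I-\Lambda^{(\kappa)})^{-1}\|_1$ by $2^{CM}$. The coefficients of this inverse are those of $(I-\Lambda)^{-1}$ multiplied by $\exp(\kappa j)$. So $(I-\Lambda)^{-1}$ is moderate, and 1) follows. Part 2) follows from 1), the identity $\zeta=u-K\delta-Y^\circ v$, and (10). ∎

We encode an initial condition as an impulse. Set $v_{-1}=e_{-1}=\delta_0$, and let $\delta,u,m,v,e$ otherwise vanish at negative times.

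**Corollary 1.** *Under Assumptions 1–3, for every $\delta_0$ and every bounded $e$, there is exactly one bounded trajectory $(\delta^\star,u^\star)$ of (1) whose residual vanishes for all $k\ge0$.*

*Proof.* Fix $M=M_0$. By (7), bounded trajectories correspond to bounded sequences $m$ supported on $k\ge0$. By (8), $\mathcal H^{-1}$ is rational with no pole on the circle, so its coefficients decay exponentially in both directions.

Restrict $-\mathcal H^{-1}\mathcal Ge$ to $k\ge0$. The resulting residual decays exponentially on $k\ge0$. By (8) and the Lax–Milgram lemma, an $\ell_2$ correction supported on $k\ge0$ removes it. This proves existence.

If $m$ is the difference of two solutions, then $\mathcal Hm$ vanishes for $k\ge0$ and decays exponentially as $k\to-\infty$. Hence $m\in\ell_2$ and $\sum_km_k^\top S_\pi(\mathcal Hm)_k=0$. By (8), $m=0$. ∎

We call $(\delta^\star,u^\star)$ the *full-information equilibrium*. It is an open-loop Nash equilibrium. Indeed, (2) gives $\liminf_T(J_i^T(u_i')-J_i^T(u_i^\star))\ge0$ whenever $\delta'_{i,k}-\delta^\star_{i,k}\to0$. In general it depends on the whole network and on the future of $e$.

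## 4 Online implementation

### 4.1 Online implementation with a known local model

An agent that knows $(A,B_i)$ recovers $v_{i,k-1}$ from (1) at time $k$. It learns the correction $m_i$ in (7), while $M$ increases slowly so that it eventually exceeds the unknown $M_0$. Let $\operatorname{clip}_L$ be the Euclidean projection onto the ball of radius $L$ about the origin.

**Algorithm 1** (one learner; the index $i$ is omitted).

Apply zero input at times $0$ and $1$. Epoch $s\ge1$ starts at time $2^s$ and has length $T_s=2^s$.

**Step 1.** Count time from the start of the epoch. Set $v_{-1}=\delta_0$ and $v_k=0$ for $k<-1$. Put
$$M=\lceil s^{1/4}\rceil,\qquad U=2^{M^3},\qquad \operatorname{cut}(y)=\begin{cases}y,&1/U\le|y|\le U,\\0,&\text{otherwise.}\end{cases}$$

**Step 2.** Form the $2pns$ *predictors* $\xi_k=Xv_{k-j}$, where $1\le j\le s$ and $X\in\mathbb R^{p\times n}$ has one entry equal to $\pm s$ and all others zero. Each predictor gives a *proposal* $y=\xi-Y^Mv$. The *rules* are the maps

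- $\varphi_k(m)=\operatorname{cut}(y_k)$, one for each proposal;
- $\varphi_k(m)=\operatorname{clip}_L(m)$, one for each $L\in\{0,1,2,4,\dots,U\}$.

**Step 3.** At each *active* time $0\le k<T_s-\sqrt{T_s}$, give the rules the probabilities
$$\alpha_k(\varphi)\propto\exp\Big(-T_s^{-1/2}\sum_{\substack{0\le l<k\\ l\equiv k\ (\mathrm{mod}\ s^2)}}\gamma_l^\top\varphi_l(m_l)\Big),\qquad \gamma_l=S\Big(\nu_l-\sum_{0\le j<s^2}Y_jv_{l+j}\Big),$$
and solve
$$m_k=\sum_\varphi\alpha_k(\varphi)\varphi_k(m_k).\tag{11}$$
At the remaining times of the epoch, set $m_k=0$.

**Step 4.** Apply $u_k=K\delta_k+(Y^Mv)_k+m_k$.

The algorithm is causal, because $\gamma_l$ is used only from time $l+s^2$ onward. The right side of (11) is a contraction into the ball of radius $U$, since the constant rules have positive weight. Thus $m_k$ is unique and $|m_k|\le U$. The fixed-point construction is taken from $\Phi$-regret minimization [19], and the interleaving from [20].

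To state the result, we need a measure of the unpredictable part of a signal. Let $a$ have finite power and subpolynomial growth. A *spectral measure* of $a$ is a positive semidefinite matrix measure $\mu$ on the unit circle such that, along some sequence $T\to\infty$,
$$T^{-1}\sum_{0\le k<T}a_{k+j}a_k^\top\longrightarrow\int z^j\,d\mu\qquad\text{for every }j .$$
By a diagonal argument and Herglotz's theorem, every sequence $T\to\infty$ has a subsequence of this kind. Let $\operatorname{Pow}_{ac}(a)$ be the supremum, over all spectral measures, of the mass of the absolutely continuous part of $\operatorname{tr}\mu$. This is at most $\operatorname{Pow}(a)$. It is zero for finite sums of sinusoids and, more generally, for almost periodic sequences.

**Theorem 2.** *Let Assumptions 1–3 hold. Let the agents in any nonempty set $\mathcal I$ run Algorithm 1 on a common clock. Suppose that the disturbances and the inputs of the other followers are bounded; they may react to the learners. Then $|\delta_k|+|u_k|\le k^{o(1)}$. There is a constant $\Gamma$, depending only on the agent matrices, the weights and the graph, such that the following statements hold for every initial state and every $i\in\mathcal I$.*

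**1) Disturbance rejection.** $\operatorname{Pow}(\delta,u)\le\Gamma\operatorname{Pow}(e)$.

**2) No profitable local linear deviation.** *Every local linear deviation has $\operatorname{Adv}_i(u_i')\le0$.*

**3) Minmax.** *For every choice of the weights $R_{ij},W_{ij}>0$,*
$$\limsup_{T\to\infty}T^{-1}\big(J_i^T-(\beta_i^\star)^2I_i^T\big)\le0 .$$

**4) Nash.** *Every admissible deviation has $\operatorname{Adv}_i(u_i')\le\Gamma\operatorname{Pow}_{ac}(e)$, and*
$$\operatorname{Pow}(\delta-\delta^\star,u-u^\star)\le\Gamma\operatorname{Pow}_{ac}(e).$$

**5) Synchronization.** *If $|e_k|=O(k^{-a})$ for some $a>0$, then $|\delta_k|+|u_k|\le k^{-a+o(1)}$. If, in addition, all followers learn, then $x_{i,k}-x_{0,k}\to0$.*

*Proof.* The proof is in the Appendix. ∎

**Remark 2.** No boundedness or excitation condition is imposed on the learners' signals. The controller in 2) may be chosen with hindsight. Suppose that the graph is acyclic, all followers learn and the disturbances are fixed in advance. Then a deviation of agent $i$ cannot affect $v_i$, so the bounds on advantages also hold with the other agents' *strategies* fixed.

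### 4.2 Online implementation without a model

In this subsection an agent knows only $n$, $p$, its own weights and the clock. It identifies its model with large probing inputs, as in black-box control [21], and avoids the probes of other learners by randomization.

**Algorithm 2** (one learner, epoch $s$).

**Step 1.** Reserve the start of the epoch for $s^2$ slots, each of $p(n+1)+n$ steps. Choose one slot uniformly at random, independently of all other choices.

**Step 2.** Number the steps of that slot from zero. At step $j(n+1)-1$, for $j=1,\dots,p$, apply $U^3$ times the $j$th unit vector. Apply zero input at all other reserved times.

**Step 3.** Choose $(\hat A,\hat B)$ to minimize $\sum_k|\delta_{k+1}-\hat A\delta_k+\hat Bu_k|^2$ over the chosen slot.

**Step 4.** After the reserved times, run Steps 1–4 of Algorithm 1 with $(\hat A,\hat B)$, taking $T_s$ to be the remaining length of the epoch.

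If the slots would occupy more than half of the epoch, apply zero input throughout it. If the estimate is not unique or does not define the required filters, apply zero input for the rest of the epoch.

**Theorem 3.** *Under the hypotheses of Theorem 2, let the learners run Algorithm 2 instead. With probability one, $|\delta_k|+|u_k|\le k^{o(1)}$ and statements 1)–4) of Theorem 2 hold with the same $\Gamma$. The exceptional event does not depend on the initial state or on the bounded external inputs.*

*Proof.* The proof is in the Appendix. ∎

## 5 Examples

**Example 1.** The four-follower network simulated in [1] has $Q_i=I_2$, different reachable input matrices, a leader-rooted graph with cycles, and
$$A=\begin{bmatrix}0.995&0.09983\\-0.09983&0.995\end{bmatrix},\qquad \rho(A)^2=0.995^2+0.09983^2<1 .$$
Theorems 2 and 3 apply. They still apply if $A$ is replaced by an exact rotation through $0.1$ radians or by a sampled double integrator, on any leader-rooted graph.

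**Example 2** (the bound in statement 4 cannot be replaced by zero). Take one follower. Let $e_k$ be bounded, independent and identically distributed, with mean zero and covariance $\sigma^2I$. Under any causal strategy, $\nu_k$ is independent of $(e_j)_{j\ge k}$. Hence
$$\mathbb E|\zeta_k|^2\ge\sigma^2\operatorname{tr}(Y_0Y_0^\top)>0 .$$
A best-response residual of the order of the unpredictable power is therefore unavoidable in general.

**Example 3** (Assumption 3 cannot be dropped). Let $N=n=p=2$, $A=0$, $B_i=E_i=I$, $a_{12}=1$ and $a_{21}=g_2=1/2$. Take the positive definite weights
$$Q_1=\begin{bmatrix}2&3\\3&5\end{bmatrix},\quad R_1=\begin{bmatrix}1&2\\2&5\end{bmatrix},\quad Q_2=\begin{bmatrix}22&8\\8&3\end{bmatrix},\quad R_2=\begin{bmatrix}10&3\\3&1\end{bmatrix}.$$
Then
$$S_1\zeta_1=R_1u_1+Q_1(u_1-u_2-e_1),\qquad S_2\zeta_2=R_2u_2+Q_2(u_2-\tfrac12u_1-e_2).$$
For $e=0$, both expressions vanish at $u_1=(1,0)^\top$, $u_2=(0,1)^\top$. The linear map from $u$ to $\zeta$ is therefore not onto. The map from $w$ to $\zeta$ is invertible. So some constant disturbance keeps $|\zeta_k|$ bounded away from zero for all choices of inputs, and no full-information equilibrium exists.

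## 6 Conclusions

Under Assumptions 1–3, with bounded external inputs and a common clock, one distributed strategy gives the long-run guarantees of both graphical games. It secures the minmax level, admits no profitable local linear deviation, and reproduces the full-information open-loop equilibrium in mean square when the forcing has singular spectrum. It needs no communication, and sparse experiments remove the need for a model.

The results are asymptotic. The schedule $M=\lceil s^{1/4}\rceil$ gives a very long transient, and signals are shown to grow subpolynomially, not to be bounded. The experiments in Algorithm 2 rule out pointwise synchronization. Exponentially unstable leaders, and equilibrium against reacting neighbors on graphs with cycles, are not covered.

## 7 Appendix

### 7.1 A variational inequality

In this subsection $s$ is sufficiently large. Constants may also depend on $\|e\|_\infty$, on the trajectory during finitely many early epochs, and on the filter $Y$ below. We repeatedly use
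$$s\le2^{CM},\qquad 2^{CM}=U^{o(1)},\qquad U=T_s^{o(1)} .$$
Call a signal in epoch $s$ *negligible* if its $\ell_2$ norm is at most $2^{CM}U^{-2}\sqrt{T_s}$.

To cover both algorithms, write the control during an epoch, in local time and after any reserved slots, as
$$u=K\delta+Y^Mv+m+r .\tag{12}$$
Here $K$, $Y^M$ and $v$ refer to the true model, and $r=0$ for Algorithm 1. Since $m$ vanishes during the last $\lfloor\sqrt{T_s}\rfloor$ steps, Theorem 1 gives
$$|\delta_{T_s}|\le2^{CM}\Big(\max_{0\le k<T_s}|e_k|+\|r\|_\infty\Big)+\varepsilon_s(U+|\delta_0|),\tag{13}$$
where $\varepsilon_s=2^{CM}\exp(-2^{-CM}\sqrt{T_s})$ decays faster than every power of $1/T_s$.

**Lemma 3.** *Under the hypotheses of Theorem 2, suppose that the following conditions hold in all late epochs.*

*(a) The quantities $|\delta_0|$ and $\|r\|_\infty$, and the signals during any reserved slots, are at most $T_s^{o(1)}$.*

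*(b) The signal $r$ is negligible.*

*(c) Each learner chooses $m$ by Step 3 of Algorithm 1. On the active times, its proposals and its vectors $\gamma_k$ differ from those defined by the true model by negligible signals.*

*Then, in global time, $|\delta_k|+|u_k|\le k^{o(1)}$. Moreover, for every learner $i$ and every real, stable, strictly causal rational filter $Y$,*
$$\limsup_{T\to\infty}\frac1T\sum_{0\le k<T}\zeta_{i,k}^\top S_i\big(\nu_{i,k}-(Yv_i)_k\big)\le0 .\tag{14}$$

*Proof.* Work in one epoch. Continue it artificially by setting $m=r=e=0$ for $k\ge T_s$, and compute $\zeta$ from this continuation. By Theorem 1, the signals $\delta,u,v,\nu,\zeta$ and all true proposals are images of $m+r$ and $e$ under filters of $\ell_1$ norm at most $2^{CM}$. Their suprema are at most $T_s^{o(1)}$, which proves the growth bound.

The contributions of $r$ and of the impulse $e_{-1}=\delta_0$ are negligible. All these signals have $\ell_2$ norm at most $2^{CM}U\sqrt{T_s}$. Their inner products with negligible signals are therefore at most
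$$\mathcal E=2^{CM}T_s/U,$$
where the constant in $\mathcal E$ may increase below.

*Step 1: regret against the rules.* Exponential weights with rate $\eta$, $d$ experts and losses $\ell_k$ have regret at most
$$\eta^{-1}\log d+\frac\eta2\sum_k\max_\varphi|\ell_k(\varphi)|^2$$
on every initial segment. This is the standard bound obtained from Hoeffding's lemma [22, Chapter 2].

Apply it to each residue class modulo $s^2$, with $\ell_k(\varphi)=\gamma_k^\top\varphi_k(m_k)$. By (11), the weighted mean loss is $\gamma_k^\top m_k$. The total regret is at most
$$s^2\sqrt{T_s}\log(Cs)+2^{CM}U^4\sqrt{T_s}\le\mathcal E .$$
On active times, $\gamma_i-S_i\zeta_i$ is negligible, by (c), the exponential decay of $Y_j$, and $s^2<\sqrt{T_s}$. Thus, for every rule and every initial segment of active times,
$$\sum_k\zeta_{i,k}^\top S_i\big(m_{i,k}-\varphi_k(m_{i,k})\big)\le\mathcal E .\tag{15}$$

*Step 2: large corrections carry little energy.* For a clipping level $L$, put $m_i^L=m_i-\operatorname{clip}_L(m_i)$ and
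$$D(L)=\|m^L\|^2=\sum_{i,k}(|m_{i,k}|-L)_+^2 .$$
Sum (15) for this rule with the weights $\pi_i$. This gives $\sum_k(m_k^L)^\top S_\pi\zeta_k\le\mathcal E$.

By Theorem 1, $\zeta-\mathcal Hm^L$ is the sum of a negligible signal and a signal with supremum at most $CML+2^{CM}$. Inequality (8) and Parseval's identity yield
$$D(L)\le\mathcal E+\big(CML+2^{CM}\big)\sum_{i,k}(|m_{i,k}|-L)_+ .\tag{16}$$
For $L=0$, the Cauchy–Schwarz inequality gives $D(0)\le2^{CM}T_s$. Hence
$$\|\zeta\|\le2^{CM}\sqrt{T_s}.\tag{17}$$

Since $(a+L/2)^2-a^2\ge aL$ for $a\ge0$, we have
$$L\sum_{i,k}(|m_{i,k}|-L)_+\le D(L/2)-D(L).$$
For dyadic $L$ between $2^{CM}$ and $U$, inequality (16) thus gives $D(L)\le\mathcal E+CM(D(L/2)-D(L))$. It follows that
$$D(L)\le\Big(1-\frac1{1+CM}\Big)D(L/2)+\mathcal E .$$
Iterate up to $L_1=2^{\lfloor M^3/2\rfloor}$. There are at least $M^3/3$ steps, so
$$D(L_1)\le\exp(-cM^2)D(0)+M^3\mathcal E\le\exp(-c'M^2)\,T_s .\tag{18}$$

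*Step 3: removing the cut.* Let $y$ be a proposal used by agent $i$. Splitting $m$ at level $L_1$ and using (18), we can write $y=y'+y''$ on the active times, with
$$\|y'\|_\infty\le2^{CM}L_1\le U/2,\qquad \|y''\|^2\le\exp(-cM^2)\,T_s .$$
All negligible terms are included in $y''$. If $|y_k|>U$, then $|y_k|\le2|y_k''|$. Therefore
$$\|y-\operatorname{cut}(y)\|^2\le T_s/U^2+4\|y''\|^2 .$$
For the corresponding predictor $\xi$, equation (12) shows that $\nu_i-\xi$ and $m_i-y$ differ by a negligible signal. Combining these facts with (15) and (17) gives, on every initial segment of active times,
$$\sum_k\zeta_{i,k}^\top S_i(\nu_{i,k}-\xi_k)\le\exp(-cM^2)\,T_s .\tag{19}$$
The constants are uniform over the predictors, so (19) holds on their convex hull. This hull contains every filter with lags $1,\dots,s$ whose entries have absolute sum at most $s$. For large $s$ it contains the truncation of $Y$ at lag $s$. The discarded tail of $Y$ has norm at most $C\exp(-cs)$ and produces a negligible signal. So (19) holds with $\xi=Yv_i$.

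*Step 4: joining the epochs.* The actual interference and its artificial version agree for $0\le k<T_s$, and both grow subpolynomially. The coefficients of $Y$ and $Y_i^\circ$ decay exponentially. Hence the actual and artificial versions of $Yv_i$ and $\zeta_i$ differ on this interval by at most $T_s^{o(1)}$ in $\ell_2$ norm, which is negligible. The inactive and reserved times contribute at most $T_s^{1/2+o(1)}$.

Sum over the epochs, including a last incomplete one. Since $M^2\ge\sqrt s$, the sum in (14) is at most $CT\exp(-c\sqrt{\log T})$. ∎

### 7.2 Proof for Theorem 2

Here $r=0$. By (13), the initial error of each late epoch is at most $2^{CM}$ plus half that of the previous epoch. Induction gives $|\delta_0|\le2^{CM}$ in all late epochs. Thus Lemma 3 applies.

The proofs of 1)–4) use only the conclusions of Lemma 3. We return to global time, and the constants $c,C$ again depend only on the network data. Fix the filters $\mathcal H,\mathcal G$ of index $M_0$, and redefine
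$$m=\nu-Y^{M_0}v .$$
The actual trajectory is then the response of one fixed stable network to $(m,e)$, and $\zeta=\mathcal Hm+\mathcal Ge$.

**1)** Apply (14) with $Y=Y_i^{M_0}$ and sum with the weights $\pi_i$. This gives
$$\sum_{0\le k<T}m_k^\top S_\pi\zeta_k\le o(T).$$
The values of $m$ and $e$ outside $[0,T)$ contribute at most $T^{o(1)}$ to $\|\zeta\|_T$. Applying (8) to the truncation of $m$ gives
$$c\|m\|_T^2\le o(T)+\|m\|_T\big(C\|e\|_T+T^{o(1)}\big).$$
Hence $\operatorname{Pow}(m)\le C\operatorname{Pow}(e)$, and Theorem 1 gives 1).

**2)** For a local linear deviation, $\nu_i'=u_i'-K_i\delta_i'$ equals $Yv_i$ plus an exponentially decaying term, where $Y$ is stable, rational and strictly causal. The boundary terms in (2) are at most $T^{o(1)}$. By convexity,
$$|\zeta_{i,k}|_{S_i}^2-|\zeta'_{i,k}|_{S_i}^2\le2\zeta_{i,k}^\top S_i(\nu_{i,k}-\nu'_{i,k}).$$
Now (2) and (14) prove 2).

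**3)** Let $\beta>\beta_i^\star$, and let $u_i'$ be generated by a controller that attains level $\beta$. Causality and stability give
$$J_i^T(u_i')^{1/2}\le\beta(I_i^T)^{1/2}+O(1).$$
By 1), $I_i^T=O(T)$. Therefore 2) gives $J_i^T(u_i)\le\beta^2I_i^T+o(T)$. Let $\beta$ decrease to $\beta_i^\star$.

**4)** We first prove
$$\operatorname{Pow}(\zeta)\le C\operatorname{Pow}_{ac}(e).\tag{20}$$

We use the classical fact that singular spectra are perfectly predictable [23]. Precisely, let $\sigma$ be a finite positive Borel measure on the circle, and let $Z$ be a Lebesgue-null Borel set. Every bounded measurable function supported on $Z$ lies in the $L^2(\sigma)$-closure of $\operatorname{span}\{z^{-1},z^{-2},\dots\}$. Indeed, Lusin's theorem reduces this to a continuous function on a compact null set. One extends that function by the Rudin–Carleson theorem and multiplies by high powers of a function peaking on the set.

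Choose a sequence $T\to\infty$ that attains $\operatorname{Pow}(\zeta)$ and along which $(m,e)$ has a spectral measure $\mu$. Put $\sigma=\operatorname{tr}\mu$ and write
$$d\mu=\begin{bmatrix}\hat m\\\hat e\end{bmatrix}\begin{bmatrix}\hat m\\\hat e\end{bmatrix}^*d\sigma,$$
where $\hat m,\hat e$ are bounded matrix functions, measured in the Frobenius norm. Obtain $\hat v$ and $\hat\zeta=\mathcal H\hat m+\mathcal G\hat e$ by applying the corresponding frequency responses.

Along the chosen sequence, averaged inner products of filtered signals converge to the corresponding integrals. This holds by definition for filters of finite length. It extends to exponentially decaying filters because $\operatorname{Pow}(Ha)\le\|H\|_1^2\operatorname{Pow}(a)$ for subpolynomial $a$.

Let $\Theta=\operatorname{diag}(\Theta_i)$, where each $\Theta_i$ is a real strictly causal filter of finite length. Applying (14) with $Y=Y_i^{M_0}+\Theta_i$ gives
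$$\operatorname{Re}\int\operatorname{tr}\big[\hat\zeta^*S_\pi(\hat m-\Theta\hat v)\big]\,d\sigma\le0 .\tag{21}$$

Let $Z$ be a Lebesgue-null Borel set that is invariant under conjugation and carries the singular part of $\sigma$. By the fact above, (21) extends to
$$\Theta=\mathbf 1_Z\operatorname{diag}\big(Y_i^\circ-Y_i^{M_0}\big).$$
Real coefficients suffice in the approximation, because $\sigma$ is invariant under conjugation and $\Theta(\bar z)=\overline{\Theta(z)}$.

On $Z$ we have $\hat m-\Theta\hat v=\hat\zeta$. Off $Z$ we use (8). Thus
$$c\int_Z|\hat\zeta|^2d\sigma+\int_{Z^c}\big(c|\hat m|^2-C|\hat m||\hat e|\big)d\sigma\le0 .$$
By Young's inequality,
$$\int_Z|\hat\zeta|^2d\sigma+\int_{Z^c}|\hat m|^2d\sigma\le C\int_{Z^c}|\hat e|^2d\sigma\le C\operatorname{Pow}_{ac}(e).$$
Since $|\hat\zeta|\le C(|\hat m|+|\hat e|)$, this proves (20).

For an admissible deviation, (2) gives $\operatorname{Adv}_i(u_i')\le C\operatorname{Pow}(\zeta)$. Next let $m^\star$ correspond to the full-information equilibrium. The signal $\mathcal H(m-m^\star)$ equals $\zeta$ for $k\ge0$ and decays exponentially as $k\to-\infty$. Applying $\mathcal H^{-1}$ and then Theorem 1 gives
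$$\operatorname{Pow}(\delta-\delta^\star,u-u^\star)\le C\operatorname{Pow}(m-m^\star)\le C\operatorname{Pow}(\zeta).$$
Together with (20), this proves 4).

**5)** By (13), every late epoch starts with $|\delta_0|\le T_s^{-a+o(1)}$. As long as all learned corrections in that epoch have been zero, Theorem 1 bounds every proposal by $T_s^{-a+o(1)}<1/U$. All constant rules then return zero, and the unique solution of (11) is zero.

By induction, the corrections vanish throughout the epoch, and $|\delta_k|+|u_k|\le T_s^{-a+o(1)}$. If all followers learn, then $(x_i-x_0)_i=-((I-\mathcal A)^{-1}\otimes I)\delta$ also tends to zero. ∎

### 7.3 Proof for Theorem 3

It suffices to verify conditions (a)–(c) of Lemma 3. Constants are as in Section 7.1.

*Step 1: collisions.* In epoch $s$, two learners choose the same slot with probability at most $N^2/s^2$. By the Borel–Cantelli lemma, this almost surely happens only finitely often. This event depends only on the slot choices, and the rest of the proof is deterministic. In all late epochs, $v_i=e_i$ is bounded during the slot of agent $i$.

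*Step 2: identification.* Omit $i$. For a unit vector $(h_1,h_2)\in\mathbb R^{n+p}$, put $f_k=h_1^\top\delta_k+h_2^\top u_k$. By (1),
$$\chi(z)f=\psi(z)u+h_1^\top\operatorname{adj}(zI-A)v,\qquad \psi(z)=\chi(z)h_2^\top-h_1^\top\operatorname{adj}(zI-A)B .$$
If $\psi=0$, its coefficient of $z^n$ gives $h_2=0$, and reachability then gives $h_1=0$. By compactness, the coefficient vector of $\psi$ has norm at least $c$.

Each window of $n+1$ steps in the slot contains exactly one impulse. As the window moves through the slot, $\psi(z)u$ takes the value $U^3$ times each coefficient of $\psi$. Hence the norm of $f$ over the slot is at least $cU^3-C$, whatever the state at the start of the slot.

This bounds the smallest singular value of the regression matrix from below. The regression noise $v$ is bounded, so
$$|\hat A-A|+|\hat B-B|\le CU^{-3}.\tag{22}$$

*Step 3: the filters.* Near a reachable pair, $P,S,K,F$ depend smoothly on $(A,B)$. So does $Y^\chi$, because its remainders are generated by powers of the companion matrix of $\chi$, and $\rho(F)\rho(A)<1$ holds in a neighborhood. These objects, and $Y^\circ$ in $\ell_1$ norm, are therefore computed with error at most $CU^{-3}$.

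For $l\le M$ we have $\|1/\det(zI-\rho_lA)\|_1\le2^{nM}$. A Neumann series and (22) give
$$\|\hat Y^M-Y^M\|_1\le2^{CM}U^{-3}.$$
The agent reconstructs its interference as $\hat v=v+(A-\hat A)\delta-(B-\hat B)u$.

Let $\Xi=(\delta,u,v)$, stacked over the learners and restricted to the local times $-1,\dots,T_s-1$. The preceding bounds show that $r$, the errors in the proposals, and the errors in $\gamma$ on active times are images of $\Xi$ under filters of $\ell_1$ norm at most $2^{CM}U^{-3}$.

*Step 4: closing the loop.* Apply Theorem 1 to (12). Since $2^{CM}U^{-3}\to0$, the terms in $r$ can be absorbed on the left. This gives
$$\|\Xi\|_\infty\le2^{CM}(U+|\delta_0|),\qquad \|\Xi\|\le2^{CM}\big(U\sqrt{T_s}+|\delta_0|\big).\tag{23}$$
By (13) and Step 3, $|\delta_{T_s}|\le2^{CM}(1+U^{-3}|\delta_0|)$.

The reserved period of the next epoch has $O(s^2)$ steps, and $|A^k|$ grows at most polynomially. With superscripts indicating the epoch, it follows that
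$$|\delta_0^{(s+1)}|\le s^C\Big(|\delta^{(s)}_{T_s}|+(U^{(s+1)})^3\Big)\le\tfrac12|\delta_0^{(s)}|+2^{CM}(U^{(s+1)})^3 .$$
By induction, $|\delta_0|\le2^{CM}U^3=T_s^{o(1)}$, and a bound of the same form holds during the reserved slots. Together with (23), this proves (a).

It also gives $\|\Xi\|\le2^{CM}U\sqrt{T_s}$. The errors in Step 3 are therefore negligible, which proves (b) and (c). Lemma 3 applies, and the proofs of statements 1)–4) in Section 7.2 hold unchanged. ∎
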